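# Chance constraints with correlated normal random variables below the convexity threshold

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C26, 52A40.

*Key words and phrases.* chance constraints, eventual convexity, normal distribution, Morse index, global optimization.

## Abstract

We study the chance constraint $\mathbb P(\xi\le g(x))\ge p$, where $\xi$ is an $m$-dimensional normal vector with arbitrary correlations, $\mathbb P(\xi_i\le 0)\le p_0$, and the components of $g$ are positive and $(-r)$-concave. For moderate $p$ the feasible set need not be convex. We prove that at every level $p>\max\{1/2,p_0\}$, convexity fails in at most $k$ dimensions, where $k$ is explicit and depends only on $r$, $p$ and $p_0$. More precisely, the feasible set contains every compact convex set of dimension above $k$ whose relative boundary it contains. For smooth data, the Hessian of the probability function has at most $k$ positive eigenvalues at feasible points. For fixed $r$, $p>p_0$ and $\delta>0$, we also cover the feasible set by polynomially many (in $m$) convex sets that are feasible at level $p-\delta$. For regular covariance and in an oracle model, this gives a polynomial-time scheme for the global minimization of convex objectives, with a loss of $\delta$ in the level.

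## 1 Introduction

A decision $x\in X\subseteq\mathbb R^n$ that has to cover $m$ random demands simultaneously, with probability at least $p$, must belong to the set

$$M(p)=\{x\in X\mid \varphi(x)\ge p\},\qquad \varphi(x):=\mathbb P(\xi\le g(x)). \tag{1}$$

By Prékopa's theory [17], this set is convex if $\xi$ has a log-concave law and the $g_i$ are concave. Henrion and Strugarek [7] weakened concavity to $(-r)$-concavity, that is, to convexity of $g_i^{-r}$. For independent components with suitably decreasing densities, they proved that $M(p)$ is convex when $p$ exceeds a threshold $p^*$.

This *eventual convexity* has since been established for certain copulae [8, 1], for elliptical laws [2, 11] and for independent generalized hyperbolic variables [19]. These results do not describe $M(p)$ below their thresholds, where convexity can indeed be lost.

**Example 1.1** *Let $\xi\sim\mathcal N(0,I_m)$, $X=(0,\infty)^m$ and $g_i(x)=1/x_i$. Let $x^i$ have $i$-th coordinate $3$ and all other coordinates close to zero. As $\Phi(1/3)>0.63$, these points belong to $M(0.63)$. At the midpoint of any two of them, $\varphi\le\Phi(2/3)^2<0.56$. Hence at least $m$ convex subsets of $M(0.56)$ are needed to cover $M(0.63)$.*

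The level $p$ is dictated by the application, and convexity is wanted mainly because it permits global optimization. We therefore ask how far from convex $M(p)$ can be below the threshold, and whether global optimization remains possible there.

The proof in [7] suggests an answer. Under independence, $\varphi$ is a product, and that proof only needs each factor to exceed $p^*$. At a point of $M(p)$, at most $\log p/\log p^*$ factors fail to do so, however large $m$ is. Under dependence this count is lost, because any number of strongly correlated inequalities can be unreliable at the same time. We show that its two main consequences nevertheless hold for normal vectors with arbitrary correlations. Let $p_0$ be an upper bound for the probabilities $\mathbb P(\xi_i\le0)$. For nonnegative means, one may take $p_0=1/2$.

- For every $p>\max\{1/2,p_0\}$, the failure of convexity is confined to $k=k(r,p,p_0)$ dimensions, whatever $m$, $n$ and the correlations are (Theorem 3.2). Examples show that $k$ must grow exponentially with $r$, as our bound does, and that for centred vectors no such bound exists when $p<1/2$.
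- For fixed $r$, $p>p_0$ and $\delta>0$, a union of polynomially many convex sets lies between $M(p)$ and $M(p-\delta)$ (Theorem 5.3). This leads to an approximation scheme for global optimization (Corollary 5.4).

To our knowledge, neither kind of result was available below the threshold.

Our arguments draw on several earlier ideas. Kolesnikov and Milman related concavity under power means to a spectral gap [10], and they studied the differential form of Ehrhard's inequality [9]. In our range there is no sufficient gap, so we count the low eigenvalues. Counting eigenfunctions through their maximum norms is a classical device of spectral geometry [13]. The conditioning step in Section 5 is akin to the sparsification of Gaussian suprema in [3]. Finally, for the limit exponent $r=0$ and two-sided constraints on a centred vector, convexity at all levels follows from the logarithmic Brunn–Minkowski inequality of the preprint [16]. That inequality does not apply to $r>0$.

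## 2 Notation

Inequalities, minima, products and powers of vectors are taken componentwise. The standard normal distribution function is $\Phi$. Unless stated otherwise, we assume the following for some $r>0$ and $p_0\in(0,1)$.

**(A1)** $X$ is open and convex, $g_i:X\to(0,\infty)$, and $z_i:=g_i^{-r}$ is convex for $i=1,\dots,m$.

**(A2)** $\xi\sim\mathcal N(\mu,\Sigma)$ has standard deviations $\sigma_i>0$, and $\mathbb P(\xi_i\le0)\le p_0$ for $i=1,\dots,m$.

If the $g_i$ are $(-r_i)$-concave with different $r_i>0$, then (A1) holds with $r=\max r_i$. The matrix $\Sigma$ may be singular, so two-sided constraints are included. We call $\xi$ *regular* if $\Sigma$ is positive definite.

**Definition 2.1** *A set is **convex of order $k$** if it contains every compact convex set of dimension greater than $k$ whose relative boundary it contains.*

Order $0$ is ordinary convexity. For related notions of partial convexity, see [5].

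Let $F$ be the distribution function of $\xi$, so that $\varphi=F\circ g$. We use three known facts.

**(F1)** If $\xi$ is regular, then $F$ is smooth, $\partial_{ij}F\ge0$ for $i\ne j$, and $F$ and all $\partial_iF$ are positive and log-concave. Indeed, if $f$ is the density, $F(t)$ is the integral of $f(t-v)$ over $\{v\ge0\}$, and $\partial_iF(t)$ is its integral over $\{v\ge0,\ v_i=0\}$. Marginals of log-concave functions are log-concave [17].

**(F2)** If $\xi$ is regular, then $\Phi^{-1}\circ F$ is concave. This is Ehrhard's inequality [4] applied to orthants. Differentiating $F=\Phi\circ(\Phi^{-1}\circ F)$ twice, and using that $\Phi'(a)/a$ decreases for $a>0$, we obtain for $F(t)\ge p>1/2$ and all $v$

$$(\nabla F(t)^Tv)^2\le -c_p\,v^T\nabla^2F(t)\,v,\qquad c_p:=\frac{\Phi'(\Phi^{-1}(p))}{\Phi^{-1}(p)}. \tag{2}$$

**(F3)** For $u\ge0$, one has $\Phi^{-1}(F(t+u\sigma))\ge\Phi^{-1}(F(t))+u$. This is the Gaussian isoperimetric inequality [12]: in standard normal coordinates, the polyhedron $\{\xi\le t+u\sigma\}$ contains the $u$-neighbourhood of $\{\xi\le t\}$.

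We shall also use *smoothing*. Replacing $\Sigma$ by $(1-\eta)\Sigma+\eta\operatorname{diag}\Sigma$ makes $\xi$ regular and keeps its marginals. As $F$ is continuous, the distribution functions converge uniformly when $\eta\to0$. Mollification keeps the $z_i$ positive and convex. Thus, on any compact subset of $X$, $\varphi$ is a uniform limit of smooth probability functions whose data are regular and satisfy (A1) and (A2), with the same $r$ and $p_0$, on a convex neighbourhood of that subset.

## 3 A bound on the order of nonconvexity

Let $\xi$ be regular and fix $t\in(0,\infty)^m$. Put

$$\pi_i:=t_i\,\partial_iF(t),\qquad \langle u,v\rangle:=\sum_i\pi_iu_iv_i,\qquad (Hu)_i:=-\sum_j t_ju_j\,\partial_j\log\partial_iF(t),$$

and let $\|\cdot\|$ be the associated norm. The operator $H$ is self-adjoint, because

$$\langle u,Hv\rangle=-\sum_{i,j}t_it_j\,\partial_{ij}F(t)\,u_iv_j. \tag{3}$$

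**Lemma 3.1** *Let $\xi$ be regular, $F(t)\ge p>\max\{1/2,p_0\}$ and $\beta>0$. Then the number $N$ of eigenvalues of $H$ below $\beta$, counted with multiplicity, satisfies*

$$N\le\left(\frac{c_p\,(e^\beta-1)}{p-p_0}\right)^2 .$$

**Proof.** By (2) and (3), $H$ is positive semidefinite. Given vectors $v^1,\dots,v^s$, put $w_i:=(\sum_a(v_i^a)^2)^{1/2}$. Then

$$\Big(\sum_i\pi_iw_i\Big)^2\le c_p\langle w,Hw\rangle\le c_p\sum_a\langle v^a,Hv^a\rangle. \tag{4}$$

The first inequality is (2). For the second, note that $w_iw_j\ge\sum_av_i^av_j^a$, with equality for $i=j$, and that the off-diagonal coefficients in (3) are nonpositive by (F1).

Assume $N\ge1$. Let $e^1,\dots,e^N$ be orthonormal eigenvectors with eigenvalues in $[0,\beta)$, and let $V$ be their span. Put

$$\varrho_i:=\Big(\sum_a(e_i^a)^2\Big)^{1/2},\qquad A:=\max_i\varrho_i=\varrho_{i_0}.$$

By the Cauchy–Schwarz inequality,

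$$\max_i|v_i|\le A\|v\|\qquad\forall v\in V. \tag{5}$$

Applying (4) to the $e^a$ gives $N=\sum_i\pi_i\varrho_i^2\le A\sum_i\pi_i\varrho_i\le A\sqrt{c_p\beta N}$. Hence

$$N\le c_p\beta A^2. \tag{6}$$

It remains to bound $A$. The vector $u:=A^{-2}\sum_ae^a_{i_0}e^a\in V$ satisfies $u_{i_0}=1$ and $\|u\|=1/A$. Moreover, $Hu\in V$ and $\|Hu\|\le\beta/A$. From (5), and from (4) for the single vector $u$, we get

$$\max_i|(Hu)_i|\le\beta,\qquad \sum_i\pi_i|u_i|\le\frac{\sqrt{c_p\beta}}{A}. \tag{7}$$

Consider the segment $t(\lambda):=t(1-\lambda u)$, $0\le\lambda\le1$. By (F1), the function $\lambda\mapsto\log\partial_iF(t(\lambda))$ is concave. Its derivative at $0$ is $(Hu)_i$. Therefore

$$\partial_iF(t(\lambda))\le e^{\lambda\beta}\,\partial_iF(t).$$

The coordinate $i_0$ of $t(1)$ is zero, so $F(t(1))\le p_0$. Together with (7), this yields

$$p-p_0\le F(t)-F(t(1))=\int_0^1\sum_it_iu_i\,\partial_iF(t(\lambda))\,d\lambda\le\frac{e^\beta-1}{\beta}\cdot\frac{\sqrt{c_p\beta}}{A}.$$

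Solving for $A$ and inserting the result in (6) proves the claim. ■

**Theorem 3.2** *Assume (A1) and (A2). Let $\max\{1/2,p_0\}<p<1$ and*

$$k=k(r,p,p_0):=\left\lfloor\left(\frac{c_p\,(e^{r+1}-1)}{p-p_0}\right)^2\right\rfloor .$$

1. *If $\xi$ is regular and $g$ is twice continuously differentiable, then $\nabla^2\varphi(x)$ has at most $k$ positive eigenvalues at every $x\in M(p)$.*
2. *$M(p)$ is convex of order $k$.*
3. *The singular homology of $\{x\in X\mid\varphi(x)>p\}$ vanishes in all degrees above $k$.*

**Proof.** *Statement 1.* Put $G(z):=F(z^{-1/r})$ for $z>0$. Given $z$ and a direction $h$, let $t:=z^{-1/r}$ and $u_i:=-h_i/(rz_i)$. The first two derivatives of $\lambda\mapsto(z_i+\lambda h_i)^{-1/r}$ at $0$ are $t_iu_i$ and $(r+1)t_iu_i^2$. Thus

$$h^T\nabla^2G(z)\,h=(r+1)\|u\|^2-\langle u,Hu\rangle. \tag{8}$$

By Lemma 3.1 with $\beta=r+1$, the matrix $\nabla^2G(z)$ has at most $k$ positive eigenvalues if $G(z)\ge p$. Now $\varphi(x)=G(z(x))$, and so

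$$\nabla^2\varphi=(Dz)^T\,\nabla^2G\,Dz+\sum_i\partial_iG\;\nabla^2z_i .$$

The first term has at most $k$ positive eigenvalues. The second is negative semidefinite, because $\partial_iG\le0$ and the $z_i$ are convex.

*Statement 2.* Let $S$ be compact and convex, with $\dim S>k$ and with relative boundary $\partial S\subseteq M(p)$. Then $S\subseteq X$. Suppose that $\min_S\varphi<p$.

For $\lambda\ge1$ put $\varphi_\lambda:=F\circ(\lambda g)$, and note that $\lambda g$ satisfies (A1). The value $\min_S\varphi_\lambda$ is continuous in $\lambda$ and tends to $1$, so it equals $p$ for some $\lambda_0>1$. By (F3), $\varphi_\lambda(x)$ is strictly increasing in $\lambda$ once it is positive. Hence $\varphi_{\lambda_0}>p$ on $\partial S$, and for $\lambda$ slightly larger than $\lambda_0$,

$$p<\min_S\varphi_\lambda<\min_{\partial S}\varphi_\lambda .$$

These inequalities persist for a sufficiently close smoothing $\tilde\varphi$ of $\varphi_\lambda$. For small $\eta>0$, the function $\tilde\varphi(x)-\eta\,x^Tx$ then attains its minimum over $S$ at a relative interior point. There $\tilde\varphi>p$, and $\nabla^2\tilde\varphi$ is positive definite on a subspace of dimension $\dim S>k$. This contradicts statement 1.

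*Statement 3.* We follow the argument of Andreotti and Frankel [15, §7]. A singular cycle in $\{\varphi>p\}$ has a compact support $T$. Choose a bounded open polyhedron $P=\{x\mid l_s(x)>0\ \forall s\}$, given by finitely many affine functions, with $T\subseteq P\subseteq\bar P\subseteq X$. Choose $p'$ with $p<p'<\min_T\varphi$. For a sufficiently close smoothing $\tilde\varphi$ on $\bar P$,

$$T\subseteq U:=\{x\in P\mid\tilde\varphi(x)>p'\}\subseteq\{\varphi>p\}.$$

On $U$ consider

$$\Psi(x):=-\log(\tilde\varphi(x)-p')-\sum_s\log l_s(x)+v^Tx .$$

Its sublevel sets are compact. By Sard's theorem, $v$ can be chosen so that all critical points are nondegenerate. Since $\nabla^2\Psi\succeq-\nabla^2\tilde\varphi/(\tilde\varphi-p')$, statement 1 shows that they have index at most $k$. By [15, Th. 3.5], $U$ has the homotopy type of a CW complex with one cell of dimension $j$ for each critical point of index $j$. So a cycle of degree above $k$ is a boundary in $U$. ■

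**Remark 3.3** *As $p\to1$, $c_p$ tends to $0$. Hence $k=0$, and $M(p)$ is convex, beyond a level that depends only on $r$ and $p_0$. Thus Corollary 3.5 of [7] holds without independence, as the case $k=0$ of Theorem 3.2. We do not claim that this level is optimal.*

## 4 Examples

The case $r=1$ covers the constraints $\mathbb P(\xi_iz_i(x)\le1,\ i=1,\dots,m)\ge p$, in which positive convex loads $z_i$ are multiplied by correlated random factors. Table 1 gives the bound for nonnegative means.

Table 1: Values of $k(1,p,1/2)$, valid for all $m$, $n$ and all correlations.

| $p$ | 0.80 | 0.85 | 0.90 | 0.92 | 0.93 | 0.95 |
|---|---|---|---|---|---|---|
| $k$ | 50 | 16 | 4 | 2 | 1 | 0 |

The next three examples show the limits of Theorem 3.2. In each of them, $m\ge2$,

$$X=\Big\{x\in(0,\infty)^m\ \Big|\ \sum_ix_i=m\Big\},\qquad g_i(x)=\tau x_i^{-1/r},$$

and $X$ is regarded as an open subset of $\mathbb R^{m-1}$. We arrange that $\mathbf 1=(1,\dots,1)$ is a strict local minimizer of $\varphi$ with value $p$. After a slight decrease of $\tau$, a small sphere around $\mathbf 1$ lies in $M(p)$ but its centre does not. Then $M(p)$ is not convex of any order below $m-1$.

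**Example 4.1 (exponential growth in $r$ is necessary).** Let $p>1/2$, $\xi\sim\mathcal N(0,I_m)$, $m\le e^{r/2}\log(1/p)$ and $\tau=\Phi^{-1}(p^{1/m})$. Since $-\log\Phi(\sqrt r)\le e^{-r/2}$, we have $0<\tau\le\sqrt r$. The second derivative of $y\mapsto\log\Phi(\tau y^{-1/r})$ at $1$ has the sign of

$$r+1-\tau^2-\tau\,\Phi'(\tau)/\Phi(\tau).$$

This is positive, because $\tau\Phi'(\tau)/\Phi(\tau)<1/2$. So $\mathbf 1$ is a strict local minimizer. For fixed $p$ and $p_0=1/2$, the best possible $k$ therefore grows at least like $e^{r/2}$ and at most like $e^{2r}$.

**Example 4.2 (no bound below $1/2$).** Let $p<1/2$ and $2^{-m}<p$. Let $F_\rho$ be the normal distribution function with standard marginals and all correlations equal to $\rho$. Choose $\rho_1<1$ with $F_{\rho_1}(0)>p$. For every small $\tau>0$ there is a $\rho\in[0,\rho_1]$ with $F_\rho(\tau\mathbf 1)=p$. At $t=\tau\mathbf 1$ the entries of $H$ are $O(\tau)$, uniformly in $\rho\in[0,\rho_1]$. Hence the form (8) is positive definite for small $\tau$. By symmetry, $\mathbf 1$ is a critical point of $\varphi$ on $X$, so it is a strict local minimizer. Here $m$ can be arbitrarily large.

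**Example 4.3 (log-concavity does not suffice).** Let $\xi$ be uniform on $[0,1]^m$, let $p\in(0,1)$ and $\tau=p^{1/m}$. Near $\mathbf 1$ we have $\varphi(x)=p\prod_ix_i^{-1/r}$. By the arithmetic-geometric mean inequality, $\mathbf 1$ is a strict local minimizer for every $m$.

On the other hand, the marginals need not be normal. The following result covers the exponential, Weibull, Gamma, $\chi$, $\chi^2$, Maxwell and Rayleigh laws, coupled by any Gaussian copula.

**Proposition 4.4** *Assume (A1). In place of (A2), let $\xi_i$ have distribution function $F_i$ and a density proportional to $t^{\alpha_i-1}\exp(-b_it^{\gamma_i})$ on $t>0$, with positive parameters. Let $(\Phi^{-1}(F_i(\xi_i)))_{i\le m}$ be jointly normal. Then, for $p>1/2$, the constraint (1) is equivalent to one that satisfies (A1) and (A2) with $p_0=1/2$ and an exponent $\max_ir'_i$, where $r_i'$ depends only on $r,\alpha_i,\gamma_i$.*

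**Proof.** Put $T_i:=\Phi^{-1}\circ F_i$. Replace $\xi_i$ by $T_i(\xi_i)$, $g_i$ by $T_i\circ g_i$, and $X$ by the open convex set on which all $T_i\circ g_i$ are positive. This set contains $M(p)$.

We drop the index $i$. It suffices to find $r'>0$ such that the increasing function $z\mapsto T(z^{-1/r})^{-r'}$ is convex where $T>0$. By differentiation, this means that

$$r+1+tT''/T'\le(r'+1)\,tT'/T \tag{9}$$

for $t$ above the median. Let $f$ be the density, $\lambda:=f/(1-F)$ and $\Lambda:=-\log(1-F)$. The standard bounds

$$\frac{T}{1+T^2}\le\frac{1-\Phi(T)}{\Phi'(T)}\le\frac1T,\qquad 1-\Phi(T)\le e^{-T^2/2}$$

give $T'/T\ge\lambda/(1+2\Lambda)$ and $T''/T'=f'/f+TT'\le f'/f+\lambda$. As $t\to\infty$, the expansion of the incomplete Gamma function yields $t\lambda=b\gamma t^\gamma+O(1)$ and $\Lambda\sim bt^\gamma$. Also $tf'/f=\alpha-1-b\gamma t^\gamma$. So, above the median, the left-hand side of (9) is bounded above and $tT'/T$ is bounded away from zero. By scaling, both bounds are independent of $b$. ■

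## 5 Convex covers and global optimization

Theorem 3.2 does not locate the directions of nonconvexity, and they vary with $x$. To obtain a global description, we condition on a bounded number of components of $\xi$ so that all remaining standard deviations are small relative to $g(x)$. The first lemma shows that, in this situation, linearization in the variables $z=t^{-r}$ gives valid cutting planes up to an error $\delta$ in the level. The means are arbitrary here.

**Lemma 5.1** *For $r>0$ and $\delta\in(0,1)$ there are $\varepsilon,\theta>0$, depending only on $r$ and $\delta$, with the following property. Let $F$ be the distribution function of any regular normal vector $\xi$ with standard deviations $\sigma$. Let*

$$s,t\ge\sigma/\varepsilon,\qquad F(t)\ge\delta,\qquad F(s)\ge F(t)+\delta .$$

*If $w_i=\alpha_it_i\,\partial_iF(t)$ with $|\alpha_i-1|\le\theta$, then $w>0$ and*

$$\sum_iw_i\,(t_i/s_i)^r<\sum_iw_i .$$

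**Proof.** We first fix the constants. Put

$$\ell:=\lceil2/\delta\rceil,\qquad K:=1+2\ell+12\,\delta^{-1}\ell\log\ell,\qquad \psi(y):=(1-y^{-r})/r .$$

The function $\psi$ is increasing, with $\psi(1)=0$ and $\psi'(1)=1$. So there is a $\theta\in(0,1/4)$ such that

$$\alpha\,\psi(1+y)\ge y-\frac{|y|}{2K}\qquad\text{for }|y|\le2\theta,\ |\alpha-1|\le\theta. \tag{10}$$

Let $\omega(u):=1-\Phi(\Phi^{-1}(\delta)+u/\varepsilon)$. By dominated convergence, we can choose $\varepsilon$ so small that $\omega(\theta)\le\delta/2$ and

$$\Gamma:=\frac2\delta\Big(2+\frac1\theta\Big)\sum_{j\ge1}\big(1+2(j+1)\theta\big)^r\,\omega(j\theta)<\frac{r\delta}{12}.$$

Put $\bar\pi_i:=t_i\,\partial_iF(t)/F(t)$. Log-concavity of $F$ gives

$$\sum_i\bar\pi_i\,(v_i/t_i-1)\ge\log\frac{F(v)}{F(t)}\qquad\forall v\in\mathbb R^m. \tag{11}$$

By (F3), both $F((1+u)s)$ and $F((1+u)t)$ are at least $1-\omega(u)$ for $u\geq 0$.

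*Step 1: indices for which $s_i$ is much smaller than $t_i$.* For $u\ge\theta$, let $J(u):=\{i\mid t_i\ge(1+2u)s_i\}$. Take $v=\min\{t,(1+u)s\}$ in (11). Then $v\le t$ and $F(v)\ge F(t)-\omega(u)$, so

$$\frac{u}{1+2u}\sum_{i\in J(u)}\bar\pi_i\le-\log\Big(1-\frac{\omega(u)}\delta\Big)\le\frac{2\,\omega(u)}\delta .$$

Splitting $J(\theta)$ into the sets $J(j\theta)\setminus J((j+1)\theta)$, we obtain

$$\sum_{i\in J(\theta)}\bar\pi_i\,(t_i/s_i)^r\le\Gamma. \tag{12}$$

*Step 2: gains and losses cannot nearly cancel.* Let $\Delta_i$ be the point of $[-2\theta,2\theta]$ nearest to $s_i/t_i-1$. Denote its positive and negative parts by $\Delta_i^\pm$, and put

$$D^\pm:=\sum_i\bar\pi_i\Delta_i^\pm,\qquad D:=D^+-D^- .$$

Since $t(1+\Delta)\ge\min\{s,(1+2\theta)t\}$, we have $F(t(1+\Delta))\ge F(t)+\delta/2$. By (11),

$$D\ge\log(1+\delta/2)\ge\delta/3 .$$

By log-concavity, each of the events $E_j:=\{\xi\le t(1+j\Delta/\ell)\}$, $j=1,\dots,\ell$, has probability at least $\delta$. These probabilities sum to at least $2$. By Bonferroni's inequality, the probabilities of the pairwise intersections sum to at least $1$. So $\mathbb P(E_j\cap E_{j'})\ge\ell^{-2}$ for some $j<j'$. As

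$$E_j\cap E_{j'}=\big\{\xi\le t\big(1+(j\Delta^+-j'\Delta^-)/\ell\big)\big\},$$

inequality (11) gives $jD^+-j'D^-\ge-2\ell\log\ell$. Therefore

$$D^-\le(j'-j)D^-=jD-(jD^+-j'D^-)\le\ell D+2\ell\log\ell .$$

With $D\ge\delta/3$, it follows that

$$D^++D^-=D+2D^-\le KD. \tag{13}$$

*Step 3: conclusion.* If $i\notin J(\theta)$, then $s_i/t_i>1-2\theta$, and hence $\psi(s_i/t_i)\ge\psi(1+\Delta_i)$. If $i\in J(\theta)$, then $\Delta_i\le0$, and hence $\psi(s_i/t_i)\ge\psi(1+\Delta_i)-(t_i/s_i)^r/r$. By (10), (12) and (13),

$$\sum_i\alpha_i\bar\pi_i\,\psi(s_i/t_i)\ge D-\frac{D^++D^-}{2K}-\frac{2\Gamma}r\ge\frac\delta6-\frac{2\Gamma}r>0 .$$

Multiplication by $rF(t)$ gives the assertion. ■

For $I\subseteq\{1,\dots,m\}$, let $\Sigma^I$ be the conditional covariance matrix of $\xi$ given $(\xi_i)_{i\in I}$.

**Lemma 5.2** *Assume (A2). Let $p_0<p<1$, $\kappa:=\Phi^{-1}(p)-\Phi^{-1}(p_0)$ and $\varepsilon>0$. There is a $d=d(p,p_0,\varepsilon)$ such that the following holds. If $F(t)\ge p$, then $t\ge\kappa\sigma$, and there is a set $I$ with $|I|\le d$ and $\Sigma^I_{ii}\le(\varepsilon t_i/2)^2$ for all $i$.*

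**Proof.** The first claim follows from $\mathbb P(\xi_i\le t_i)\ge p$ and $\mathbb P(\xi_i\le0)\le p_0$. For the second, start with $I=\emptyset$ and add a violating index as long as there is one. This process ends, because $\Sigma^I_{ii}=0$ for $i\in I$. Assume that the final set $I$ is nonempty.

The variables $Y_i:=(\xi_i-\mu_i)/t_i$, $i\in I$, are centred and have variance at most $\kappa^{-2}$. Each has conditional standard deviation above $\varepsilon/2$ given those selected before it. So their mutual $L^2$ distances exceed $\varepsilon/2$. For $Y:=\max_{i\in I}Y_i$, Sudakov's minoration [12, Th. 3.18] gives

$$\mathbb EY\ge c_0\,\varepsilon\sqrt{\log|I|}$$

with an absolute constant $c_0>0$.

Put $a_0:=|\Phi^{-1}(p_0)|$. Since $-\mu_i\le a_0\sigma_i$, the event $\{\xi\le t\}$ implies $Y\le1+a_0/\kappa$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le\kappa^{-2}$. By Chebyshev's inequality, $\mathbb EY\le1+(a_0+p^{-1/2})/\kappa$. The two estimates bound $|I|$. ■

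**Theorem 5.3** *Let $r>0$, $p_0<p<1$ and $\delta>0$. There are constants $C$ and $d$, depending only on these four numbers, such that under (A1) and (A2) there is a family of at most $C(m+1)^d$ convex sets $C_\nu$ with*

$$M(p)\subseteq\bigcup_\nu C_\nu\subseteq M(p-\delta).$$

**Proof.** We may assume that $\xi$ is regular. Indeed, take $\delta'\le\delta/3$ with $p-\delta'>p_0$, smooth $\Sigma$ so that $F$ changes by at most $\delta'$, and apply the regular case with level $p-\delta'$ and tolerance $\delta'$. It also suffices to prove the assertion for small $\delta$, with $6\delta$ in place of $\delta$. Take $\varepsilon$ from Lemma 5.1, take $\kappa$ and $d$ from Lemma 5.2, and put $\tau:=\min\{1,\varepsilon^2\kappa^2/2\}$.

*Conditioning.* For $|I|\le d$, the matrix $\Sigma':=(1-\tau)\Sigma^I+\tau\Sigma$ is positive definite. Put $\sigma_i':=(\Sigma'_{ii})^{1/2}$. The difference $\Sigma-\Sigma'=(1-\tau)(\Sigma-\Sigma^I)$ is positive semidefinite of rank at most $d$. Write it as $WW^T$ with $W\in\mathbb R^{m\times d}$. Let $F^y$ be the distribution function of $\mathcal N(\mu+Wy,\Sigma')$. Then $F(t)$ is the mean of $F^y(t)$ over $y\sim\mathcal N(0,I_d)$.

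The empirical measures of an absolutely continuous law on $\mathbb R^d$ converge almost surely, uniformly over all convex Borel sets [18]. Hence there are points $y^1,\dots,y^L$, depending only on $d$ and $\delta$, whose empirical measure is within $\delta$ of $\mathcal N(0,I_d)$ on all such sets. The function $y\mapsto F^y(t)$ is log-concave with values in $[0,1]$. Write $F_l:=F^{y^l}$. Integration over the superlevel sets gives

$$\Big|F(t)-\frac1L\sum_{l=1}^LF_l(t)\Big|\le\delta\qquad\forall t. \tag{14}$$

*The convex sets.* Let $\nu=(I,q)$ range over all $I$ with $|I|\le d$ and all $q\in(\delta\mathbb Z\cap[0,1])^L$ with $\frac1L\sum_lq_l\ge p-2\delta$. There are at most $(1+1/\delta)^L(m+1)^d$ such pairs. With $\sigma'$ and $F_l$ belonging to $I$, define

$$S_\nu:=\{s\ge\sigma'/\varepsilon\mid F_l(s)\ge q_l\ \forall l\},\qquad Z_\nu:=\operatorname{conv}\{s^{-r}\mid s\in S_\nu\},$$

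$$C_\nu:=\{x\in X\mid z(x)\in Z_\nu\}.$$

The set $S_\nu$ is stable under increasing coordinates. So $Z_\nu$ is stable under multiplying coordinates by factors in $(0,1]$. Since the $z_i$ are positive and convex, $C_\nu$ is convex.

*First inclusion.* Let $F(t)\ge p$ and take $I$ from Lemma 5.2. Then

$$(\sigma_i')^2\le\varepsilon^2t_i^2/4+\tau t_i^2/\kappa^2\le\varepsilon^2t_i^2 .$$

Let $q_l$ be $F_l(t)$ rounded down to a multiple of $\delta$. By (14), $\nu=(I,q)$ is admissible, and $t\in S_\nu$. Taking $t=g(x)$ proves the first inclusion.

*Second inclusion.* Suppose that, for some $l$,

$$t\ge\sigma'/\varepsilon,\qquad q_l\ge3\delta,\qquad F_l(t)<q_l-2\delta. \tag{15}$$

Choose $t'=t+u\sigma'$, $u\ge0$, with $q_l-2\delta\le F_l(t')\le q_l-\delta$. Lemma 5.1 applies to $F_l$, to $t'$ and to every $s\in S_\nu$, with weights $w_i$ that do not depend on $s$. The vector $a$ with entries $a_i:=w_i(t_i')^r>0$ therefore satisfies

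$$a^Ts^{-r}<\sum_iw_i\le a^Tt^{-r}\qquad\forall s\in S_\nu. \tag{16}$$

In particular, $t^{-r}\notin Z_\nu$.

Now let $x\in C_\nu$ and $t=g(x)$. Then $t^{-r}\in Z_\nu$, which implies $t\ge\sigma'/\varepsilon$. As (15) is impossible, $F_l(t)\ge q_l-3\delta$ for all $l$. By (14), $F(t)\ge p-6\delta$. ■

The cuts (16) can be computed, and this yields an algorithm. We use the following real-number oracle model. The data $\mu$ and $\Sigma$ are given explicitly. A compact convex set $B\subseteq X$ is given by a separation oracle. A convex objective $c:X\to\mathbb R$ and the $z_i$ are given by oracles for values and subgradients. A number $R\ge2$ is known such that:

- $B$ lies in the ball of radius $R$ about the origin and contains some ball of radius $1/R$;
- $|c|\le R$ and $1/R\le z_i\le R$ on $B$, and $\sigma_i\ge1/R$.

A *step* is an arithmetic operation, an evaluation of an elementary function, an oracle call, or an evaluation of a normal distribution function of dimension at most $m$ to a fixed relative accuracy. The last is the integration of a log-concave function, for which randomized polynomial-time methods exist [14].

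**Corollary 5.4** *Fix $r>0$, $p_0<p<1$ and $\delta>0$. Assume (A1) and (A2), let $\xi$ be regular, and let $B\cap M(p)\neq\emptyset$. In a number of steps polynomial in $n$, $m$ and $\log R$, one can find $\hat x\in B\cap M(p-\delta)$ with*

$$c(\hat x)\le\min\{c(x)\mid x\in B\cap M(p)\}+1/R .$$

**Proof.** We may assume $\delta<p-p_0$, and it suffices to reach the level $p-8\delta$. Use the sets $S_\nu$ constructed for the level $p-\delta$. The points $y^l$ are constants of the algorithm.

For given $\nu$ and $t>0$, the following test either certifies $F(t)\ge p-8\delta$ or returns $a\ge0$ with $a^Ts^{-r}<a^Tt^{-r}$ for all $s\in S_\nu$.

1. Every $s\in S_\nu$ satisfies $s\ge\sigma'/\varepsilon$, and $s\ge\mu+Wy^l+\Phi^{-1}(\delta)\sigma'$ whenever $q_l>0$. If a coordinate of $t$ violates one of these bounds, return the corresponding unit vector.
2. Estimate each $F_l(t)$ with error at most $\delta/8$. If every estimate is at least $q_l-3\delta$, then $F(t)\ge p-8\delta$ by (14).
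3. Otherwise (15) holds for some $l$. The function $u\mapsto F_l(t+u\sigma')$ has Lipschitz constant at most $m$. By item 1 and the union bound, it exceeds $1-\delta$ at some $u=O(\sqrt{\log(m+1)})$. So a search on a grid of mesh $\delta/(4m)$ finds $t'$. Each $\partial_iF_l(t')$ is a one-dimensional normal density times a conditional normal distribution function. Compute these derivatives to relative accuracy $\theta$ and return the vector $a$ of (16).

For each $\nu$, run the ellipsoid method [6] from the ball of radius $R$. If the current centre $x$ is not in $B$, cut with the separation oracle. Otherwise apply the test to $t=g(x)$. If it returns $a$, cut with a subgradient of the convex function $a^Tz(\cdot)$. If it certifies the level, record $x$ and cut with a subgradient of $c$. A run stops if the subgradient is zero. The output is the best point recorded in all runs.

Let $x^*$ be a minimizer and $B':=(1-\eta)x^*+\eta B$. On $B'$ we have

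$$g\ge\bar t:=(z(x^*)+\eta R\mathbf 1)^{-1/r},\qquad c\le c(x^*)+2\eta R .$$

Since $\partial_iF\le R$, we have $F(\bar t)\ge p-m\eta R^{3+1/r}/r$. Choose $\eta$ with $\log(1/\eta)=O(\log(mR))$ such that $F(\bar t)\ge p-\delta$ and $2\eta R\le1/R$. Then $\bar t\in S_\nu$ for some $\nu$, and hence $g(B')\subseteq S_\nu$.

In the run for this $\nu$, only objective cuts can remove points of $B'$. A zero subgradient can occur only for $c$, and then the recorded point minimizes $c$ on $X$. Otherwise, since $B'$ contains a ball of radius $\eta/R$, the decrease of volume forces some $x'\in B'$ to be removed within $O(n^2\log(R/\eta))$ iterations. The point $x$ recorded at that iteration satisfies $c(x)\le c(x')\le c(x^*)+1/R$. It therefore suffices to limit each of the at most $C(m+1)^d$ runs to this number of iterations. ■

**Remark 5.5** *Example 1.1 shows that the number of convex sets in Theorem 5.3 has to grow with $m$. Our constants $C$ and $d$ are very large, and $d$ depends on $\delta$, so the scheme is neither practical nor fully polynomial. We do not know whether $d$ can be chosen independently of $\delta$, as Theorem 3.2 suggests. Nor do we know whether Theorem 3.2 has an analogue for $p_0<p\le1/2$.*
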